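# Divergence of Midpoint Gossip Is Nowhere Dense in the Repulsion Strength on Connected Networks with a Six-Node Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized gossip with symmetric attraction and repulsion of constant strengths is studied, where both events have positive probability. Shi, Johansson and Johansson showed that every sufficiently large repulsion strength $S$ forces almost sure divergence, provided that the attraction weight is not $1/2$. We show how far this result extends to the excluded weight, which is that of standard gossip. On every connected network containing a path on six nodes, it extends to no interval of strengths: almost sure exponential agreement holds for an open dense set of $S$. In fact, a single dense $G_\delta$ set of strengths gives superexponential agreement on all such networks, however rare attraction is. On the other hand, the result does extend in the sense of measure. On every connected network that cannot reach agreement in finite time by attraction alone, the states diverge almost surely, from almost all initial values, for all $S$ outside a set of finite Lebesgue measure. When both hypotheses hold, the strengths that produce divergence therefore form a nowhere dense set which fills the half-line up to finite measure.

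## 1 Introduction

### 1.1 Motivation

In the model of Shi, Johansson and Johansson [1], two neighboring nodes meet at random. With probability $\alpha$ they move toward each other with weight $T$, and with probability $\gamma$ they move apart with weight $S$. For symmetric updates with constant weights, the mean-square behavior on every connected graph is decided by the sign of
$$D_0=S(1+S)\gamma-T(1-T)\alpha .$$
Almost sure (a.s.) agreement holds when $D_0<0$. In the other direction, Theorem 5(iv) of [1] gives a.s. divergence for all sufficiently large $S$, under the hypothesis $T\neq1/2$.

The excluded case is an important one, since the usual gossip algorithm [2] replaces two states by their midpoint. One obstruction there is clear. On a hypercube, a finite sequence of midpoint steps produces exact agreement, and a random schedule eventually contains that sequence. No such sequence exists when the number of nodes is not a power of two. One might therefore expect that on those networks all sufficiently strong repulsion leads to divergence. We show that this expectation is false, and we prove a statement that replaces it.

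### 1.2 Related Work

Divergence under strong repulsion has since been studied for networks whose links carry fixed signs [3, 4]. The role of hypercubes was identified in [3]. The divergence theorem in the survey [4, Theorem 7] again excludes the weight $1/2$. The exclusion is described there as a technical one, made to rule out finite-time convergence over the attractive links. Our theorems concern the model of [1], in which every link can both attract and repel.

Without repulsion, symmetric midpoint gossip on a complete graph can converge in finite time if and only if the number of nodes is a power of two [5]. The individual dyadic states that can be averaged exactly on a complete graph were characterized in [6]. Our construction uses repulsion to overcome the restriction on the number of nodes, and it works even on trees.

Products involving singular matrices are known to have irregular Lyapunov exponents. For $2\times2$ matrices, the exponent can be finite for almost every parameter and yet be discontinuous because of vanishing products at nearby parameters; see the example in the introduction of [7], and [8]. The passage from a dense set of vanishing products to a generic set of parameters is the standard Baire argument for such examples. The difficulty here is to produce the vanishing products. There is only one free parameter, each attraction removes at most one dimension, and $n-1$ dimensions must be removed along the edges of a prescribed graph.

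For divergence, we use the subharmonicity of Lyapunov exponents, an idea due to Herman [9] and to Craig and Simon [10]. We combine it with a minimum-modulus estimate of the classical type in [11].

### 1.3 Main Contribution

Let the updates be symmetric with constant weights, let $T=1/2$ and $\alpha,\gamma>0$, and let the graph be connected.

- Suppose the graph contains a path on six nodes. Then agreement is reached a.s. in finite time for an explicit dense set of $S$, which depends only on the number of nodes. Agreement is superexponential for a dense $G_\delta$ set of $S$, which is the same for all these networks and all $\alpha,\gamma$ (Theorem 1).
- Suppose attraction alone cannot reach agreement in finite time. Then divergence holds a.s., for almost all initial values, outside an exceptional set of strengths. The part of this set beyond $r$ has measure $O(r^{-q})$ for every $q$ (Theorem 2). The hypothesis on attraction is necessary.

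Thus, when both hypotheses hold, the condition $T\neq1/2$ in [1] can be dropped at the price of an exceptional set of finite measure, and every such set must contain an open dense set (Theorem 3). Some hypothesis on the graph is needed for the first result, since three-node networks diverge for all large $S$ (Proposition 3).

### 1.4 Outline

Section 2 sets up the model. Section 3 constructs the agreement sequences and proves the impossibility theorem. Section 4 proves divergence, combines the two results and gives an example. Section 5 concludes.

## 2 Problem Definition

We write $\delta_i$ for the $i$th unit vector, $\mathbf 1$ for the all-one vector, and $J=\mathbf 1\mathbf 1^T/n$. Lebesgue measure is denoted by $\mathrm{Leb}$.

### 2.1 Node Pair Selection

The node set is $\mathcal V=\{1,\dots,n\}$ with $n\geq3$, and $A=[a_{ij}]$ is a stochastic matrix. At each step a uniformly chosen node $i$ contacts node $j$ with probability $a_{ij}$. Nothing happens if $j=i$. A pair $e=\{i,j\}$ of distinct nodes thus meets with probability
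$$p_e=(a_{ij}+a_{ji})/n .$$
Let $\mathcal G$ be the undirected graph formed by the pairs with $p_e>0$, and put $p=\sum_ep_e$.

**A1.** *(Connectivity)* The graph $\mathcal G$ is connected.

**A2.** *(Six-Node Path)* The graph $\mathcal G$ contains a path on six distinct nodes, not necessarily induced.

Assumption A2 holds for paths, rings and complete graphs with $n\geq6$. It also holds for every connected graph of maximum degree $\Delta$ with $n>\Delta^2+1$, because a spanning tree of diameter at most four has at most $\Delta^2+1$ nodes.

### 2.2 State Evolution

For $e=\{i,j\}$, put $b_e=\delta_i-\delta_j$ and
$$U_e(z)=I+\frac{z-1}{2}\,b_eb_e^T .$$
This matrix preserves $x_i+x_j$ and multiplies $x_i-x_j$ by $z$. In particular, $U_e(z)U_e(z')=U_e(zz')$.

Fix $0<T\leq1$ and $S>0$. When the pair $e$ meets, the state is multiplied by

(i) *(Attraction)* $P_e=U_e(1-2T)$, with probability $\alpha$;

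(ii) *(Neglect)* $I$, with probability $\beta$;

(iii) *(Repulsion)* $R_e=U_e(1+2S)$, with probability $\gamma$.

Throughout, $\alpha+\beta+\gamma=1$ and $\alpha,\gamma>0$. The event is independent of the pair, and different steps are independent. This is the setting of Theorem 5 in [1]. We write $x(k)=M_kx(0)$, where $M_k$ is the product of the first $k$ update matrices.

**A3.** *(Midpoint Attraction)* $T=1/2$.

A *word* is a finite sequence of letters $P_e,R_e$, with $e$ an edge of $\mathcal G$. We identify a word with the resulting matrix. Every word fixes $\mathbf 1$, preserves the sum of the states, and leaves unchanged the nodes outside its edges.

We denote by $\|W\|$ the Euclidean operator norm of $W$ **restricted to the zero-sum subspace**. It is submultiplicative, and a word satisfies $\|W\|=0$ if and only if $W=J$.

### 2.3 Problem

Let $\mathcal H(k)=\max_ix_i(k)-\min_ix_i(k)$.

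**Definition 1.** *Global agreement convergence* holds a.s. if $\mathcal H(k)\to0$ a.s. for every initial value. *Disagreement divergence* holds a.s. for a given initial value if $\limsup_k\mathcal H(k)=\infty$ a.s.

We ask which strengths $S$ lead to each behavior. By the subadditive ergodic theorem [12], the Lyapunov exponent
$$\lambda=\inf_{k\geq1}\frac1k\,\mathbf E\log\|M_k\|=\lim_{k\to\infty}\frac1k\,\mathbf E\log\|M_k\|\in[-\infty,\infty)\tag{1}$$
is also the a.s. limit of $k^{-1}\log\|M_k\|$. We write $\lambda(S)$ when the other parameters are fixed.

**Lemma 1.** *(i) For every initial value, $\limsup_k k^{-1}\log\mathcal H(k)\leq\lambda$ a.s.*

*(ii) For almost all initial values, $k^{-1}\log\mathcal H(k)\to\lambda$ a.s.*

*(iii) The exponent $\lambda$ is upper semicontinuous in $(T,S)$.*

*Proof.* Let $y=x(0)-Jx(0)$. Then $|M_ky|/\sqrt n\leq\mathcal H(k)\leq2|M_ky|$, which gives (i).

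For (ii), fix a sample path on which $k^{-1}\log\|M_k\|\to\lambda$. Let $v_k$ be a top right singular unit vector of $M_k$ on the zero-sum subspace, so that $|M_ky|\geq\|M_k\|\,|v_k^Ty|$. Within any fixed ball, the set $\{y:|v_k^Ty|<k^{-2}\}$ has measure $O(k^{-2})$. Hence almost every $y$ lies in only finitely many of these sets. Fubini's theorem now gives (ii).

Finally, (1) expresses $\lambda$ as an infimum of continuous functions with values in $[-\infty,\infty)$. This gives (iii). $\square$

So $\lambda<0$ implies global a.s. agreement at an exponential rate, and $\lambda>0$ implies a.s. exponential divergence for almost all initial values.

## 3 Impossibility Theorem

This section shows that under A1–A3 divergence cannot hold on any interval of strengths. We first define the strengths used in the construction.

Let $n\geq6$, and let $N$ be the product of the primes in $[5,n]$. Fix an integer $d\geq1$ with $4^{d+1}\equiv1\pmod N$. For each of the infinitely many integers $j\geq4$ with $2^j\equiv1\pmod N$, define $s_j>0$ by
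$$(4-4^{-d})(1+s_j^2)=2(2^j+3).\tag{2}$$
Set
$$\mathcal S_n=\big\{S>0:\ (1+2S)^h=1+2s_j\ \text{ for some such } j\text{ and some integer }h\geq1\big\}.$$

This set of algebraic numbers is dense in $(0,\infty)$. Indeed, $L_j=\log(1+2s_j)$ tends to infinity, so $L_j/\lceil L_j/t\rceil\to t$ for every $t>0$.

In Lemmas 2–4 we assume A3, fix $S\in\mathcal S_n$ together with its $j$ and $h$, and write $\mathcal R=\mathbb Z[1/6,S]$.

### 3.1 Four Nodes

Consider a path $1,2,3,4$ and the state $\eta=(1,1,-1,-1)$. Call a real number $\mu$ a *multiplier* if some word on the three edges of this path sends $\eta$ to $\mu\eta$.

By linearity, that word sends any state $(u,u,v,v)$ to $(u',u',v',v')$, where $u'+v'=u+v$ and $u'-v'=\mu(u-v)$. It can be copied to any four-node path of $\mathcal G$. Products of multipliers are multipliers.

Equation (2) serves two purposes. It supplies a group of multipliers, and it supplies the denominators needed to average up to $n$ numbers.

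**Lemma 2.** *(i) The number $1+S$ and all numbers $\pm2^k3^l$, $k,l\in\mathbb Z$, are multipliers.*

*(ii) We have $1/m\in\mathcal R$ for $m=1,\dots,n$.*

*Proof.* (i) Applying $P_{12}$ and $P_{34}$ to a zero-sum state $x$ gives $\frac12(x_1+x_2)\eta$. We call this *closing* the state. Closing $R_{23}\eta=(1,1+2S,-1-2S,-1)$ gives the multiplier $1+S$.

Next put
$$y(t)=(1,\ 1-t,\ 1-t,\ 2t-3).$$
Then $P_{23}\eta=y(1)$ and $P_{23}P_{34}\,y(t)=y(1+t/4)$. Hence we can reach $y(t_i)$ from $\eta$ for every
$$t_i=(4-4^{-i})/3,\qquad i\geq0 .$$
Closing $y(t)$ gives $1-t/2$. The values $t_0=1$ and $t_1=5/4$ yield the multipliers $1/2$ and $3/8$.

Now take $t=t_d$ and $s=s_j$, and note that $R_e^h=I+s\,b_eb_e^T$. Apply $R_{12}^h$ and then $R_{23}^h$ to $y(t)$. The first two coordinates become
$$1+st\qquad\text{and}\qquad 1-t-st-s^2t .$$
By (2), closing this state gives the multiplier
$$1-\frac t2(1+s^2)=1-\frac{2^j+3}{3}=-\frac{2^j}{3}.$$
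Its product with $\frac38\left(\frac12\right)^{j-4}$ is $-2$. Multiplying the numbers found so far, we obtain in turn $-1$, $2$, $3$ and $1/3$. This proves (i).

(ii) We have $s_j\in\mathcal R$, and (2) reads
$$(4^{d+1}-1)(1+s_j^2)=2\cdot4^d\,(2^j+3).$$
Modulo the ideal $N\mathcal R$, the left side is $0$ and the right side is $8\cdot4^d$. The latter is a unit of $\mathcal R$, so $N$ is a unit too. Hence every prime up to $n$ is a unit of $\mathcal R$. $\square$

### 3.2 Six Nodes

Consider a path $1,\dots,6$. We call
$$[u,v,w]=(u,u,v,v,w,w)$$
a *paired* state. The letters $P_{12},P_{34},P_{56}$ turn any state on the path into a paired one.

For a multiplier $\mu$, let $X(\mu)$ be a corresponding word on nodes $1,2,3,4$, and let $Y(\mu)$ be one on nodes $3,4,5,6$. Both preserve paired states. The word $X(\mu)$ fixes $u+v$ and $w$, and multiplies $u-v$ by $\mu$. The word $Y(\mu)$ fixes $u$ and $v+w$, and multiplies $v-w$ by $\mu$. In particular, $X(-1)$ and $Y(-1)$ generate all permutations of the three pairs.

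**Lemma 3.** *Some word on the six-node path replaces all six states by their average.*

*Proof.* Starting from $[u,v,w]$, apply $P_{23}$ and $P_{45}$. This gives
$$\Big(u,\ \tfrac{u+v}2,\ \tfrac{u+v}2,\ \tfrac{v+w}2,\ \tfrac{v+w}2,\ w\Big).$$
Apply the multiplier $-2$ on nodes $2,3,4,5$. With $m=(u+2v+w)/4$, the state becomes
$$\Big(u,\ m-\tfrac{u-w}2,\ m-\tfrac{u-w}2,\ m+\tfrac{u-w}2,\ m+\tfrac{u-w}2,\ w\Big).$$
Finish with $P_{12},P_{34},P_{56}$, and call the whole word $K$. Then
$$K[u,v,w]=\Big[\frac{3u+2v+3w}{8},\ \frac{u+2v+w}{4},\ \frac{3u+2v+3w}{8}\Big].$$
Thus $K$ sends every zero-sum paired state to a multiple of $[1,-2,1]$. Moreover,
$$X(-1/3)[1,-2,1]=[-1,0,1],\qquad K[-1,0,1]=0 .$$
So $K\,X(-1/3)\,K\,P_{12}P_{34}P_{56}$ annihilates all zero-sum states on the path. It also fixes the constant states, which proves the lemma. $\square$

The same six nodes can also produce a prescribed value.

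**Lemma 4.** *For every $i\in\{1,\dots,6\}$ and every $\rho\in\mathcal R$, some word $W$ on the six-node path satisfies $(W\delta_i)_i=\rho$.*

*Proof.* The zero-sum paired states have the basis $g=[1,-1,0]$, $f=[1,1,-2]$. The word $X(\mu)$ multiplies $g$ by $\mu$ and fixes $f$.

*Step 1.* We construct shears. Let $\Sigma(c)$ be the linear map on paired states that fixes the constants and $f$, and sends $g$ to $g+cf$. Direct calculation gives
$$Y(-3)g=f,\qquad Y(-3)f=3g-2f,$$
$$Y(-1/3)g=\tfrac13(2g+f),\qquad Y(-1/3)f=g .$$
Hence the word $F=Y(-3)\,X(-1)\,Y(-1/3)\,X(-1)$ satisfies
$$Fg=-g+\tfrac43f,\qquad Ff=-f,$$
and $F^2$ acts as $\Sigma(-8/3)$.

On paired states we have
$$\Sigma(c)\Sigma(c')=\Sigma(c+c'),\qquad X(1/\mu)\,\Sigma(c)\,X(\mu)=\Sigma(\mu c)$$
for all $\mu=\pm2^k3^l$. Therefore $\Sigma(c)$ is realized by a word for every $c\in\mathbb Z[1/6]$.

*Step 2.* We evaluate a polynomial. Average the three pairs and permute them, so that $\delta_i$ becomes
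$$[0,0,\tfrac12]=\tfrac16[1,1,1]-\tfrac16f .$$
Applying $Y(-1/3)$ replaces $f$ by $g$ in this expression.

Let $\theta=1+S$. Since $\mathcal R=\mathbb Z[1/6][\theta]$, we can write
$$3\rho-\tfrac12=c_0+c_1\theta+\dots+c_l\theta^l,\qquad c_0,\dots,c_l\in\mathbb Z[1/6].$$
Apply $\Sigma(c_0),X(\theta),\Sigma(c_1),\dots,X(\theta),\Sigma(c_l)$, in this order. This sends $g$ to $\theta^lg+(3\rho-\frac12)f$. The third pair now holds
$$\tfrac16+\tfrac13\big(3\rho-\tfrac12\big)=\rho .$$
A last permutation moves this value to the pair containing node $i$. $\square$

### 3.3 The Whole Network

We now extend exact averaging from the six nodes to the whole graph, one node at a time.

**Proposition 1.** *Suppose A1, A2 and A3 hold, and let $S\in\mathcal S_n$. Then $J$ is a word.*

*Proof.* For $B\subseteq\mathcal V$, let $J_B$ be the matrix that averages the states in $B$ and leaves the others unchanged. Let $B_0$ be the node set of a six-node path. By Lemma 3, $J_{B_0}$ is a word.

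Suppose $B\supseteq B_0$ induces a connected subgraph and $J_B$ is a word. Let $v\notin B$ be adjacent to $B$, and put $B'=B\cup\{v\}$ and $m=|B'|$. By A1, it suffices to show that $J_{B'}$ is a word.

*Step 1.* We construct a word $W$ on $B'$ with $(W\delta_v)_v=1/m$. Choose a path $v=v_0,v_1,\dots,v_l$ in $B'$ that meets $B_0$ only at $v_l$. Starting from $\delta_v$, apply the attractions along this path, in order from $v_0$ to $v_l$. All states are then dyadic rationals, and the state on $B_0$ is $2^{-l}\delta_{v_l}$.

By Lemma 4, we can now give $v_l$ any value $\rho\in\mathcal R$ without changing the states of $v_0,\dots,v_{l-1}$. Then apply the attractions along the path in the reverse order. Node $v$ ends with the value $2^{-l}\rho+c$, where $c$ is a dyadic rational independent of $\rho$. We choose
$$\rho=2^l\Big(\frac1m-c\Big),$$
which lies in $\mathcal R$ by Lemma 2(ii).

*Step 2.* We check that $J_BWJ_B=J_{B'}$. After the first $J_B$, the state on $B'$ has the form $u\mathbf 1+w\delta_v$, whose average is $u+w/m$. The word $W$ gives node $v$ exactly this value. Since $W$ preserves the sum over $B'$, the second $J_B$ gives the same value to every node of $B$. $\square$

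This yields the impossibility theorem.

**Theorem 1.** *There is a dense $G_\delta$ set $\mathcal S_*\subset(0,\infty)$ such that the following statements hold for every network satisfying A1 and A2 and for all $\alpha,\gamma>0$.*

*(i) If $T=1/2$ and $S\in\mathcal S_n$, then a.s. $x(k)=Jx(0)$ for all sufficiently large $k$, for every initial value.*

*(ii) If $T=1/2$ and $S\in\mathcal S_*$, then $k^{-1}\log\mathcal H(k)\to-\infty$ a.s., for every initial value.*

*(iii) Every nonempty open interval in $(0,\infty)$ contains a nonempty open interval $\mathcal I$ such that, for some $\varepsilon>0$, we have $\lambda<0$ whenever $S\in\mathcal I$ and $|T-1/2|<\varepsilon$. Here $\mathcal I$ and $\varepsilon$ may depend on the network and on $\alpha,\gamma$.*

*Proof.* At each step, each letter occurs with probability at least
$$\pi=\min\{\alpha,\gamma\}\min_{e\in\mathcal G}p_e>0 .$$

(i) Let the word of Proposition 1 have length $\ell$. Disjoint blocks of $\ell$ steps spell it independently, each with probability at least $\pi^\ell$. So it occurs a.s., and the state equals $Jx(0)$ from then on.

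(ii) Take $T=1/2$. For $n\geq6$ and $m\geq1$, let $O_{n,m}$ be the set of $S>0$ with the following property: every graph on $\{1,\dots,n\}$ satisfying A1 and A2 has a word $W$, of some length $\ell\geq1$, with
$$\|W\|<\exp(-m^\ell).$$
There are finitely many such graphs, and each word depends continuously on $S$. Hence $O_{n,m}$ is open. It contains $\mathcal S_n$ by Proposition 1, so it is dense. By Baire's theorem,
$$\mathcal S_*=\bigcap_{n\geq6,\ m\geq1}O_{n,m}$$
is a dense $G_\delta$ set.

Let $S\in\mathcal S_*$ and $m\geq2/\pi$, and take a word as above for the given graph. We always have $\|M_\ell\|\leq(1+2S)^\ell$, and $M_\ell=W$ with probability at least $\pi^\ell$. By (1),
$$\lambda\leq\log(1+2S)-\frac{(\pi m)^\ell}{\ell}\leq\log(1+2S)-\pi m,$$
where we used $(\pi m)^{\ell-1}\geq2^{\ell-1}\geq\ell$. Letting $m\to\infty$ gives $\lambda=-\infty$, and Lemma 1(i) applies.

(iii) The given interval contains a point of $\mathcal S_*$, at which $\lambda=-\infty$ for $T=1/2$. By Lemma 1(iii), $\lambda<0$ in a neighborhood of this point of the $(T,S)$-plane. $\square$

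**Remark 1.** Theorem 1 also limits the result of [1] for weights near $1/2$. For $T\neq1/2$, taking determinants on the zero-sum subspace gives
$$\lambda\geq\frac{p}{n-1}\big(\alpha\log|1-2T|+\gamma\log(1+2S)\big).$$
So there is a finite level beyond which all strengths produce divergence. Under A1 and A2, part (iii) shows that the least such level tends to infinity as $T\to1/2$. No sharper analysis can make it uniform in $T$.

## 4 Attraction vs. Strong Repulsion

We now show that, despite Theorem 1, most strengths produce divergence. If $J$ is a product of attractions, the argument for Theorem 1(i) gives finite-time agreement for every $S$. The following assumption is therefore necessary.

**A4.** *(No Finite-Time Averaging)* No product of the midpoint matrices $U_e(0)$, $e\in\mathcal G$, equals $J$.

Such products have dyadic entries, so A4 holds whenever $n$ is not a power of two [5].

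### 4.1 Divergence outside a Set of Finite Measure

The determinant bound in Remark 1 gives nothing at $T=1/2$. Instead we let $S$ be a complex number and define $\lambda(S)$ by (1), using the complex zero-sum subspace. We use standard facts about subharmonic functions, for which see [13].

**Proposition 2.** *Suppose A1, A3 and A4 hold. Then $\lambda$ is a nonconstant subharmonic function on $\mathbb C$, with $\lambda(0)>-\infty$ and $\lambda(S)\leq\log(1+2|S|)$.*

*Proof.* *Step 1.* We consider attraction alone. Let $\lambda_a$ be the exponent of the i.i.d. product whose factors equal $P_e$ with probability $p_e/p$. We claim that
$$-\log2\leq\lambda_a<0 .$$

Let $W$ be a product of $k$ attractions. By A4, $W(\delta_1-\delta_i)\neq0$ for some $i$. This vector has entries in $2^{-k}\mathbb Z$, so $\|W\|\geq2^{-k}/\sqrt2$. This gives the lower bound.

Each $P_e$ is an orthogonal projection. A product of such projections preserves the length of a vector only if every factor fixes that vector. By A1, a product that uses every edge therefore has $\|W\|<1$. All products have $\|W\|\leq1$, so (1) gives $\lambda_a<0$.

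*Step 2.* We evaluate $\lambda$ at two points. At $S=0$ we have $R_e=I$, and at $S=-1/2$ we have $R_e=P_e$. Counting the steps that are not the identity, by the law of large numbers, gives
$$\lambda(0)=p\,\alpha\,\lambda_a,\qquad\lambda(-1/2)=p\,(\alpha+\gamma)\,\lambda_a .$$
These values are finite and distinct.

*Step 3.* Each realization of $M_k$ is a matrix polynomial in $S$, and its norm at $S=0$ is nonzero. The logarithm of its norm is therefore subharmonic. So is the finite convex combination $u_k=k^{-1}\mathbf E\log\|M_k\|$.

By submultiplicativity, the sequence $u_1,u_2,u_4,\dots$ decreases to $\lambda$. Since $\lambda\not\equiv-\infty$, it is subharmonic. The upper bound holds because every factor has norm at most $1+2|S|$. $\square$

A function with these properties must be large on most of the real axis.

**Lemma 5.** *Let $u$ be a nonconstant subharmonic function on $\mathbb C$, with $u(0)>-\infty$ and $u(z)\leq\log(1+2|z|)$. Then there is $c>0$ such that the set $\mathcal X=\{S>0:u(S)\leq c\log(1+S)\}$ satisfies*
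$$\mathrm{Leb}\big(\mathcal X\cap[r,\infty)\big)=O(r^{-q})\quad\text{as }r\to\infty,\ \text{ for every }q>0 .$$

*Proof.* *Step 1.* We represent $u$ as a potential. Let $\nu=\frac1{2\pi}\Delta u$ be its Riesz measure. By Jensen's formula, the mean of $u$ on the circle $|z|=r$ is
$$u(0)+\int\log^+\frac r{|\zeta|}\,d\nu(\zeta).$$
The growth bound then gives $\kappa:=\nu(\mathbb C)\leq1$ and $\int\log^+(1/|\zeta|)\,d\nu<\infty$. Hence $v(z)=\int\log|1-z/\zeta|\,d\nu(\zeta)$ is subharmonic with Riesz measure $\nu$, and $v(0)=0$.

By Weyl's lemma, $u$ is the sum of $v$ and a harmonic function. Both $u$ and $v$ are at most $O(\log r)$ on $|z|=r$, and their circle means are bounded below. So the absolute value of the harmonic function has circle means $O(\log r)$, which forces that function to be constant. Thus
$$u(z)=u(0)+\int\log\Big|1-\frac z\zeta\Big|\,d\nu(\zeta).\tag{3}$$
Since $u$ is nonconstant, $\kappa>0$. We take $c=\kappa/8$.

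*Step 2.* Let $S\in[r,2r]$ with $r$ large. For $|\zeta|\leq r/2$ we have $|1-S/\zeta|\geq r/(2|\zeta|)\geq1$. Therefore
$$u(0)+\int_{|\zeta|\leq r/2}\log\Big|1-\frac S\zeta\Big|\,d\nu\ \geq\ u(0)+\frac{\log r}{2}\,\nu\Big(|\zeta|\leq\frac{\sqrt r}2\Big)\ \geq\ \frac{3\kappa}8\log r .$$
If also $S\in\mathcal X$, then $u(S)\leq\frac\kappa4\log r$, and (3) implies
$$\int_{|\zeta|>r/2}\log\Big|1-\frac S\zeta\Big|\,d\nu\leq-\frac\kappa8\log r .\tag{4}$$

*Step 3.* Let $\varepsilon_r=\nu(|\zeta|>r/2)$, which tends to zero. If $\varepsilon_r=0$, then (4) is impossible. Otherwise Jensen's inequality turns (4) into
$$\frac1{\varepsilon_r}\int_{|\zeta|>r/2}\Big|1-\frac S\zeta\Big|^{-1/2}d\nu\ \geq\ r^{\kappa/(16\varepsilon_r)} .\tag{5}$$

For every $\zeta\neq0$ we have
$$\int_r^{2r}|1-S/\zeta|^{-1/2}\,dS\leq6r .$$
Indeed, the integrand is at most $\sqrt2$ if $|\zeta|\geq4r$, and at most $2\sqrt r\,|S-\mathrm{Re}\,\zeta|^{-1/2}$ otherwise. Integrating (5) over $\mathcal X\cap[r,2r]$ now gives
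$$\mathrm{Leb}\big(\mathcal X\cap[r,2r]\big)\leq6\,r^{1-\kappa/(16\varepsilon_r)} .$$
This is $O(r^{-q})$ for every $q$. Summing over $r,2r,4r,\dots$ finishes the proof. $\square$

Proposition 2, Lemma 5 and Lemma 1(ii) together prove the divergence theorem.

**Theorem 2.** *Suppose A1, A3 and A4 hold. There are a constant $c>0$ and a Borel set $\mathcal X\subset(0,\infty)$, depending on the network and on $\alpha,\gamma$, with the following properties.*

*(i) We have $\mathrm{Leb}(\mathcal X\cap[r,\infty))=O(r^{-q})$ for every $q>0$. In particular, $\mathrm{Leb}(\mathcal X)<\infty$.*

*(ii) For every $S\in(0,\infty)\setminus\mathcal X$ and almost all initial values,*
$$\lim_{k\to\infty}\frac1k\log\mathcal H(k)=\lambda(S)>c\log(1+S)\qquad\text{a.s.}$$

### 4.2 The Two Phases

Combining the two theorems gives the following picture.

**Theorem 3.** *Suppose A1–A4 hold. For example, let $T=1/2$, let $\mathcal G$ be connected and contain a six-node path, and let $n$ not be a power of two.*

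*(i) The set $\{S>0:\lambda(S)<0\}$, on which global agreement convergence holds a.s., is open, dense and of finite Lebesgue measure.*

*(ii) The set of $S>0$ for which disagreement divergence holds a.s. for almost all initial values is nowhere dense. It contains all of $(0,\infty)$ except a set of finite Lebesgue measure.*

*Proof.* The set in (i) is open by Lemma 1(iii) and dense by Theorem 1. It is contained in the set $\mathcal X$ of Theorem 2. The set in (ii) is disjoint from this open dense set, and it contains the complement of $\mathcal X$. $\square$

**Remark 2.** Under A1–A4, the exponent without repulsion is finite, by Proposition 2. Repulsion of any strength $S\in\mathcal S_*$ lowers it to $-\infty$. So arbitrarily strong repulsion can improve the asymptotic rate of agreement. This is a statement about the limit $k\to\infty$. The words responsible are rare, and the states may become very large before one of them occurs.

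Assumption A2 cannot simply be removed from Theorems 1 and 3, as the smallest networks show.

**Proposition 3.** *Suppose A1 and A3 hold and $n=3$. Then $\lambda(S)\to\infty$ as $S\to\infty$.*

*Proof.* We work in the zero-sum plane, where the lines spanned by the vectors $b_e$ meet at $60^\circ$. Let $q_e$ be a unit vector orthogonal to $b_e$, so that $P_e=q_eq_e^T$ on this plane. The vector $q_e$ makes an angle of $30^\circ$ with the line of each other edge. Assume $\xi=1+2S\geq14>\tan^275^\circ$.

We claim that every product $B$ of repulsions, possibly empty, satisfies
$$|q_{e'}^TBq_e|\geq1/2\quad\text{for all edges }e,e'.\tag{6}$$
Since $R_e$ is symmetric and fixes $q_e$, we may delete initial factors $R_e$ and final factors $R_{e'}$. If nothing remains, the left side of (6) is $1$ or $1/2$.

Otherwise, note that a repulsion never shortens a vector. It also moves any vector within $75^\circ$ of its line to within $15^\circ$ of that line, and hence to within $75^\circ$ of every line. By induction, $Bq_e$ has length at least one and lies within $15^\circ$ of the line of the last repulsion. That edge differs from $e'$, so the left side of (6) is at least $\cos45^\circ$. This proves the claim.

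The norm $\|M_k\|$ is at least the product of the quantities in (6), taken over consecutive attractions. Fix two distinct edges $e,e'$. Each occurrence of the three steps $P_e,R_{e'},P_e$ contributes the factor $(1+3\xi)/4$. These occurrences have a.s. frequency $\alpha^2\gamma p_e^2p_{e'}$. Hence
$$\lambda(S)\geq-\log2+\alpha^2\gamma\,p_e^2\,p_{e'}\log\frac{1+3\xi}{4},$$
which tends to infinity. $\square$

### 4.3 Example

Take a path or a ring with six nodes, with $T=1/2$ and $\alpha=\beta=\gamma=1/3$. The measure $D_0$ changes sign at $S=(\sqrt2-1)/2\approx0.207$.

Here $N=5$, and we may take $d=1$, $j=4m$ and $h=1$. By Theorem 1(i), agreement is reached a.s. in finite time at each of the strengths
$$S=\sqrt{\frac{8\cdot16^m+9}{15}}\ \approx\ 3.02,\ \ 11.71,\ \ 46.75,\ \dots\qquad(m=1,2,3,\dots).$$
At the first of these, the seven steps $P_{23},P_{34},P_{23},R_{12},R_{23},P_{12},P_{34}$, applied in this order, multiply $(1,1,-1,-1)$ by exactly $-16/3$. This is the multiplier $-2^j/3$ of Lemma 2.

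Each listed strength lies in an open interval of exponential agreement. Since six is not a power of two, Theorem 2 shows that the union of all such intervals has finite length.

## 5 Conclusions

We examined the divergence theorem of [1] at the attraction weight that it excludes. On connected networks without finite-time averaging, the theorem remains true outside a set of strengths of finite measure. If the network also contains a six-node path, that set necessarily contains an open dense set. For these networks no threshold in $S$, and hence no threshold in $D_0$, separates a.s. agreement from a.s. divergence.

The density of agreement is not settled here for all graphs without a six-node path; stars with four or more nodes are a natural open case. It would also be useful to have an explicit bound on the measure of the exceptional set, and sharp estimates of the time to agreement.
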